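\documentclass{siamart0516}
\usepackage{amsfonts,amssymb}
\newcommand{\real}{{\mathbb{R}}}
\newcommand{\sph}{{\mathbb{S}^2}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\numberwithin{theorem}{section}

\title{Knots Obstruct Harmonic Pseudo-Localization onto Convex Domains in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{keywords}
Pseudo-localization, Multi-agent swarms, Harmonic maps, Knots, Quasiballs
\end{keywords}

\begin{AMS}
31B05, 35B60, 30C65, 57K10, 93A16
\end{AMS}

\begin{abstract}
In this work, we establish limits on harmonic pseudo-localization for continuum swarms in 3D. In this method, boundary agents label themselves with the points of a convex curve or surface, and the other agents obtain coordinates by local averaging. In 2D, every homeomorphic labeling of every Jordan domain produces a coordinate system. In 3D, some labelings are known to fail, which leaves the possibility of choosing a good one. We construct a domain for which there is no good choice. It is the image of a ball under a quasiconformal map of space and is regular for the Dirichlet problem, yet no homeomorphism from it onto a bounded convex domain has even one harmonic component. Its boundary is fractal. For smooth boundaries we prove a quantitative obstruction. On a spherical shell of thickness $2h$ with one small knotted tunnel, any harmonic homeomorphism onto the unit ball sends $99\%$ of the volume into a set of diameter at most $Ce^{-\alpha/h}$. A non-harmonic one contracts distances by only a constant factor. We first treat the smooth domains and then the fractal one.
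\end{abstract}

\section{Introduction}

Pseudo-localization is the computation of a coordinate system by a group of agents that cannot sense their positions. The coordinates need not be the physical ones. It is enough that they identify the swarm with a reference domain known to all agents, on which a task can be specified in advance. Krishnan and Mart\'inez~\cite{KM} use this idea to steer swarms in one and two dimensions to a prescribed density. In the plane, their boundary agents take labels on the unit circle and their interior agents run a heat flow. The limit is a harmonic map onto the disk. By the Rad\'o--Kneser--Choquet theorem~\cite{Duren}, this map is a diffeomorphism for every Jordan domain and every homeomorphic labeling. The heat flow is just as easy to run in space, where harmonic maps onto the ball are also used to parametrize volumes~\cite{WGY}. This raises the question of whether the method extends to three-dimensional swarms.

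In the literature, the known difficulties in 3D mostly concern a bad choice of data. In~\cite{Melas}, the author gives a homeomorphism of the sphere whose harmonic extension to the ball is not a diffeomorphism. In~\cite{Laugesen}, injectivity is shown to fail for boundary maps arbitrarily close to the identity. In both cases the domain is the round ball, where the identity labeling works. Related failures for tetrahedral meshes are studied in~\cite{FPT,Alexa}. In~\cite{Capdeboscq,ABD}, the boundary data are arbitrary, but a conductivity is then chosen to defeat them. These results do not constrain a designer who sees the domain first and chooses the labels afterwards. Obstructions that hold for all labelings are known for maps between annuli~\cite{IKO,DLLM}, where the target is not convex. There is also an elementary one at an irregular boundary point $y$, such as the tip of a Lebesgue spine: a harmonic homeomorphism $\Psi$ of the closed domain onto the closed unit ball would supply the barrier $1-\Psi(y)\cdot\Psi$.

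Another line of work, in combinatorial topology, studies balls with a knotted hole. These go back to Furch~\cite{Furch}, and in~\cite{Goodrick} they yield triangulations that cannot be collapsed. The underlying fact is that a height function has many local maxima on a complicated knot~\cite{Milnor,Schubert}. We borrow both the domains and this fact. We combine them with the growth lemma of Landis~\cite{Landis}, with quantitative unique continuation~\cite{ARRV}, and with the snowballs of Meyer~\cite{Meyer}.

The contribution of this work is a pair of obstructions that hold for all labelings at once. Theorem~\ref{thm:quasi} gives a quasiball in $\real^3$, regular for the Dirichlet problem, that admits no harmonic homeomorphism onto any bounded convex domain. The conclusion persists if only one of the three components is required to be harmonic, and no boundary continuity is assumed. To our knowledge, no such domain was previously known. Theorem~\ref{thm:smooth} gives smooth topological balls, shells of thickness $2h$ with a single knotted tunnel, on which any such harmonic component is constant up to a relative error $Ce^{-\alpha/h}$ on most of the volume. The same domains have non-harmonic coordinates whose resolution does not depend on $h$. We do not decide whether exact non-existence can occur for a smooth ball.

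Section~\ref{sec:prelim} fixes notation and collects the tools we use, and Section~\ref{sec:problem} describes the problem and the idea of the proofs. Section~\ref{sec:wall} contains the local analysis common to both results. We apply it to smooth domains in Section~\ref{sec:smooth} and to the quasiball in Section~\ref{sec:quasi}, and we close with open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We write $B(z,r)$ for an open ball in $\real^3$, $B_r=B(0,r)$, and $\sph=\partial B_1$. The closure, interior and Lebesgue measure of a set $X$ are $\bar X$, $\intr X$ and $|X|$, its indicator function is $1_X$, and $\osc_X u=\sup_X u-\inf_X u$. A \emph{cell} is a piecewise smooth closed topological $3$-ball. A \emph{quasiball} is the image of $B_1$ under a quasiconformal homeomorphism of $\real^3$. The constants $C,\alpha>0$ and $\theta\in(0,1)$ may change from line to line, and they are absolute unless we say otherwise.

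Three known results are used without proof.

\begin{lemma}\longthmtitle{Propagation of smallness~\cite{ARRV}}\label{le:small}
Let $\Omega\subset\real^3$ be bounded, open and connected, let $\Omega'\subset\Omega$ be open and non-empty, and let $S\subset\Omega$ be compact. There are $C$ and $\theta$, depending only on these sets, such that every harmonic function $g$ on $\Omega$ satisfies
\begin{align*}
\sup_S|g|\le C\|g\|_{L^2(\Omega')}^{\theta}\|g\|_{L^2(\Omega)}^{1-\theta}.
\end{align*}
\end{lemma}

\begin{lemma}\longthmtitle{Light bulb trick~\cite{Rolfsen}}\label{le:bulb}
Let $\ell$ be a smoothly embedded line in $\sph\times\real$ that agrees with $\{p\}\times\real$ outside $\sph\times[-\frac14,\frac14]$. There is a diffeomorphism $\Phi$ of $\sph\times\real$, equal to the identity outside $\sph\times(-\frac12,\frac12)$, with $\Phi(\{p\}\times\real)=\ell$.
\end{lemma}

\begin{lemma}\longthmtitle{Snowballs~\cite[Theorem 1 and Section 2]{Meyer}}\label{le:snow}
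Let $\nu\ge2$ be an integer and $F=[0,1]^2\times\{0\}$. Let $\mathcal G$ be a topological disk made of squares of the grid $\nu^{-1}\mathbb Z^3$, with the same boundary curve as $F$. Assume that:
\begin{itemize}
\item apart from this curve, $\mathcal G$ lies in the open double pyramid with base $F$ and tips $(\frac12,\frac12,\pm\frac12)$;
\item $\mathcal G$ is invariant under the eight symmetries of the square, acting on $(x_1,x_2)$;
\item at most five squares of $\mathcal G$ meet at any vertex.
\end{itemize}
Starting from the surface of the unit cube, replace every square by a scaled copy of $\mathcal G$, and repeat. The resulting surfaces converge in Hausdorff distance to the boundary of a quasiball.
\end{lemma}

\subsection{Harmonic pseudo-coordinates}

The swarm occupies a bounded connected open set $M\subset\real^3$.

\begin{definition}\longthmtitle{Charts and pseudo-coordinates}
A \emph{convex chart} of $M$ is a homeomorphism $\Psi=(\psi_1,\psi_2,\psi_3)$ from $M$ onto an open convex set $N\subset\real^3$. A \emph{harmonic pseudo-coordinate} is a bounded harmonic function on $M$ that is the first component of some convex chart.
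\end{definition}

The components $\psi_2$ and $\psi_3$ need only be continuous. A \emph{labeling} is a homeomorphism $\xi:\partial M\to\partial N$, where $N$ is bounded, open and convex. If $M$ is regular for the Dirichlet problem, $\xi$ has a harmonic extension $\Psi_\xi$ that is continuous on $\bar M$.

\begin{lemma}\longthmtitle{Successful labelings give charts}\label{le:label}
If $\Psi_\xi$ is injective on $M$, then it is a convex chart onto $N$, and each of its components is a harmonic pseudo-coordinate.
\end{lemma}
\begin{proof}
The strong maximum principle, applied to the supporting functionals of $N$, gives $\Psi_\xi(M)\subset N$. This image is open by invariance of domain. It is closed in $N$ because it equals $\Psi_\xi(\bar M)\cap N$. Hence it is all of $N$. Finally, permuting the components preserves convexity of the image.
\end{proof}

\subsection{Knots and local maxima}

The next two lemmas are a version of the classical bridge number estimate, in a form that tolerates non-smooth charts.

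\begin{lemma}\longthmtitle{Few maxima give few relators}\label{le:sweep}
Let $Y\subset\real^3$ be a compact convex polytope. Let $L\subset Y$ be a finite union of disjoint simple polygonal arcs that meet $\partial Y$ exactly at their endpoints, and there in open faces. Assume that the height $y_1$ is non-constant on every edge of $Y$ and of $L$. If $y_1|_L$ has at most $m$ local maxima in $\intr Y$, then $\pi_1(Y\setminus L)$ has a presentation with at most $m$ relators.
\end{lemma}
\begin{proof}
We follow $(Y\setminus L)\cap\{y_1\le s\}$ as $s$ increases. It is contractible at first, and its homotopy type can change only at an endpoint or a local extremum of $L$. At a lower endpoint or an interior local minimum, a short boundary-parallel arc is deleted, which adds a free generator. At an upper endpoint, the end of an arc slides from the top face to the side, which changes nothing. At an interior local maximum, two ends join and a $2$-cell passing over the maximum is attached. Only this last event adds a relator.
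\end{proof}

\begin{lemma}\longthmtitle{Many trefoils force many relators}\label{le:knot}
Let $Z$ be a continuous closed path in $\real^3$ that visits a cell $P$ exactly once, crossing it along a piecewise smooth arc $\tau$ in which $k$ trefoils are tied in succession. Let $E$ be a deformation retract of $P\setminus\tau$. If $X$ is path connected and $E\subset X\subset\real^3\setminus Z$, then every presentation of $\pi_1(X)$ has at least $k$ relators.
\end{lemma}
\begin{proof}
The linking number with $Z$ is induced by a continuous map $\real^3\setminus Z\to\mathbb S^1$. This map is a homotopy equivalence on the annulus $\partial P\setminus\tau$, whose core links $Z$ once. By the homotopy extension theorem, $\real^3\setminus(Z\cup\intr P)$ therefore retracts onto that annulus. Hence $\real^3\setminus Z$ retracts onto $P\setminus\tau$, and $G_k=\pi_1(E)=\pi_1(P\setminus\tau)$ is a retract of $\pi_1(X)$.

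Let $\mathbb F=\mathbb Z/3$, with each meridian of $G_k$ acting by $-1$. In the trefoil group $G_1=\langle x,y\mid x^2=y^3\rangle$, the element $x$ acts by $-1$ and $y$ acts trivially. By the Mayer--Vietoris sequence, $H_2(G_1;\mathbb F)$ is the kernel of
\begin{align*}
\mathbb F=H_1(\langle x^2\rangle;\mathbb F)\longrightarrow H_1(\langle x\rangle;\mathbb F)\oplus H_1(\langle y\rangle;\mathbb F)=0\oplus\mathbb F .
\end{align*}
This map is multiplication by $3$, so $H_2(G_1;\mathbb F)=\mathbb F$. The group $G_k$ is the amalgam of $k$ copies of $G_1$ along a meridian, and the cyclic group of a meridian has no homology with coefficients in $\mathbb F$. Thus $H_2(G_k;\mathbb F)=\mathbb F^k$.

Let $\pi_1(X)$ act on $\mathbb F$ through the retraction. Then $\mathbb F^k$ is a direct summand of $H_2(\pi_1(X);\mathbb F)$. A presentation with $m$ relators gives a classifying space with $m$ two-dimensional cells, so $m\ge k$.
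\end{proof}

\section{Problem description and conceptual approach}\label{sec:problem}

In three dimensions, the pseudo-localization stage of~\cite{KM} reads
\begin{align}\label{eq:heat}
\partial_t\mathbf R=\Delta\mathbf R\ \text{ in } M,\qquad \mathbf R=\xi\ \text{ on }\partial M,
\end{align}
and its steady state is $\Psi_\xi$. An agent then finds its desired density by evaluating a broadcast function at its own value of $\mathbf R$. For this to allow arbitrary target densities, different positions must receive different values. We give the designer full knowledge of $M$ and a free choice of $N$ and $\xi$. We ask whether $\Psi_\xi$ can be made injective and, if so, how well it can separate agents. By Lemma~\ref{le:label}, it suffices to study a single harmonic pseudo-coordinate~$u$.

Consider a swarm with a cavity, which is separated from the exterior by a wall of agents and joined to it by a knotted tunnel. Such a swarm is a topological ball. However, a path that crosses the wall closes up through the tunnel to a knot. Any convex chart must therefore send this path to a knotted arc, along which the height $u$ rises and falls. We show that this forces $u$ to have a \emph{layer}, that is, a component of a superlevel set which spans the whole wall and touches neither side of it. With $k$ trefoils in the tunnel there are $k$ disjoint layers. This step is purely topological.

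Harmonicity enters twice. First, $u$ is exponentially close to a constant in a thin layer, so little flux crosses the layer's boundary. Second, we may replace $u$ by that constant on one side of the layer and obtain an almost harmonic function. Unique continuation then forces $u$ to be almost constant on the other side. This works however close the layer is to $\partial M$, which is why we need no regularity of the labels.

A thin wall with one trefoil gives the smooth example. For exact non-existence, we place walls with many trefoils near every boundary point and at every scale. The scaled gradient of $u$ at each depth is then at most half of its supremum over all depths, so it must vanish.

\section{Pseudo-coordinates in a knotted wall}\label{sec:wall}

In this section, we formalize the wall, produce the layers, and estimate a harmonic function near them.

\begin{definition}\longthmtitle{Knotted window}\label{def:window}
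A compact, connected and simply connected smooth $3$-manifold with corners $Q\subset\real^3$ is a \emph{$k$-knotted window} for $M$ if:
\begin{enumerate}
\item[(W1)] $Q\setminus M$ has exactly two components, $T_+$ and $T_-$;
\item[(W2)] a piecewise smooth simple arc $\tau\subset\real^3\setminus M$ joins $T_+$ to $T_-$ and crosses a cell $P$, disjoint from $Q$, exactly once, along a subarc in which $k$ trefoils are tied;
\item[(W3)] $P\setminus\tau$ has a compact deformation retract $E\subset M$.
\end{enumerate}
\end{definition}

\begin{definition}\longthmtitle{Layer}
Let $u$ be smooth on $M$. A \emph{layer} of $u$ at level $c$ is a component $U$ of $\{x\in Q\cap M\,|\,u(x)>c\}$ such that $\bar U\subset M$, $\nabla u\neq0$ on $\bar U\cap\{u=c\}$, and some component $\Sigma$ of $\bar U\cap\{u=c\}$ cuts $Q$ into two parts $\Omega_+\supset T_+$ and $\Omega_-\supset T_-$.
\end{definition}

\subsection{Existence of layers}

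\begin{proposition}\longthmtitle{One layer for each trefoil}\label{pr:layers}
Let $Q$ be a $k$-knotted window for $M$, and let $\Psi:M\to N$ be a convex chart whose first component $u$ is smooth. Then $u$ has $k$ pairwise disjoint layers in $Q$.
\end{proposition}
\begin{proof}
Choose a compact convex polytope $Y\subset N$ that contains $\Psi(E)$ in its interior and has $y_1$ non-constant on each edge. Write $Y_r$ for its closed $r$-neighborhood. Fix $\delta>0$ with $Y_{3\delta}\subset N$, and let $S=\Psi^{-1}(Y_{3\delta})$, a compact subset of $M$. Choose disjoint, connected, relatively open neighborhoods $O_\pm$ of $T_\pm$ in $Q$ that miss $S$. Let $f\in C^\infty(\real^3)$ agree with $u$ near the compact set $Q\setminus(O_+\cup O_-)\subset M$. By uniform continuity of $\Psi^{-1}$ on $Y_{3\delta}$, we can fix $0<\eta<\delta/3$ such that
\begin{align}\label{eq:eta}
y,y'\in Y_{3\delta},\ |y-y'|\le3\eta\quad\Longrightarrow\quad|\Psi^{-1}(y)-\Psi^{-1}(y')|<\dist(P,Q).
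\end{align}

\emph{Step 1: a tree of level sets.} By Sard's theorem, there are levels $c_j=c_0+j\eta$, $j\in\mathbb Z$, that are regular for $f$ and for its restrictions to the faces and edges of $Q$, and are not attained at vertices. Call a component of some $Q\cap\{f=c_j\}$ a \emph{sheet}, and a component of the rest of $Q$ a \emph{region}. There are finitely many of each. On a region, $f$ takes values in a single interval $(c_j,c_{j+1})$, whose midpoint we call the height of the region. Each sheet is a two-sided surface bordering exactly two regions, whose heights differ by $\eta$. Consider the graph with the regions as vertices and the sheets as edges. It is connected, and $\pi_1(Q)$ maps onto its fundamental group, so it is a tree.

If a sheet meets $O_\pm$, so do both regions that it borders. Since $O_\pm$ is connected, the regions that meet it span a subtree. Let $V_0,\dots,V_n$, with $n\ge0$, be a shortest path from the subtree of $O_+$ to that of $O_-$, and let $\Sigma_i$ be the sheet between $V_{i-1}$ and $V_i$. By minimality, each $\Sigma_i$ misses $O_+\cup O_-$ and separates $O_+$ from $O_-$ in $Q$.

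\emph{Step 2: peaks give layers.} Call $V_i$, $0<i<n$, a \emph{peak} if it is higher than $V_{i-1}$ and $V_{i+1}$. In that case $\Sigma_i$ and $\Sigma_{i+1}$ lie on the same level $c$. The component $U_i$ of $Q\cap\{f>c\}$ that contains $V_i$ cannot cross these sheets, so it lies in the part of $Q$ between them. The closure of this part misses $O_+\cup O_-$. Hence $f=u$ near $\bar U_i$, and $U_i$ is a layer with $\Sigma=\Sigma_i$. Different peaks give disjoint parts of $Q$. It remains to show that the number $m$ of peaks is at least $k$.

\emph{Step 3: a crossing with at most $m$ maxima.} Take a path $\gamma:[0,1]\to Q$ from $V_0\cap O_+$ to $V_n\cap O_-$ that runs in $V_{i-1}\cup\Sigma_i\cup V_i$ during $[\frac{i-1}n,\frac in]$. Let $g$ be the piecewise linear function whose value at $i/n$ is the height of $V_i$. (If $n=0$, let $\gamma$ stay in $V_0$, and let $g$ be affine and non-constant with values in the interval of $V_0$.) Then $|g-f\circ\gamma|\le2\eta$, and $g$ has exactly $m$ local maxima in $(0,1)$.

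On the compact set $\gamma^{-1}(S)$ we have $f\circ\gamma=u\circ\gamma$. Approximating the other two components of $\Psi\circ\gamma$ there, we obtain a polygonal path $\sigma=(g,\sigma_2,\sigma_3)$ on $[0,1]$ with
\begin{align*}
|\sigma-\Psi\circ\gamma|\le3\eta\quad\text{on }\gamma^{-1}(S).
\end{align*}
A generic choice of $\sigma_2,\sigma_3$ makes $\sigma$ injective, keeps its vertices off $\partial Y$, and makes it cross $\partial Y$ only transversally and in open faces. Let $\phi:\real^3\to[0,1]$ be continuous, equal to $1$ on $Y_\delta$ and to $0$ outside $Y_{2\delta}$. Define
\begin{align*}
\tilde\gamma(t)=\Psi^{-1}\big(y+\phi(y)(\sigma(t)-y)\big),\quad y=\Psi(\gamma(t)),\qquad\text{if }\gamma(t)\in S,
\end{align*}
and $\tilde\gamma(t)=\gamma(t)$ otherwise. This is a continuous path with the same endpoints as $\gamma$, and it misses $P$ by~\eqref{eq:eta}.

If $\tilde\gamma(t)\in\Psi^{-1}(Y)$, then $\dist(y,Y)\le3\eta<\delta$, so $\Psi\circ\tilde\gamma=\sigma$ near $t$. The set of such $t$ is therefore open and closed in $\sigma^{-1}(Y)$, and it contains neither $0$ nor $1$. Its image $L$ under $\sigma$ satisfies the hypotheses of Lemma~\ref{le:sweep}. Thus $X=\Psi^{-1}(Y\setminus L)$ has a fundamental group with a presentation having at most $m$ relators.

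\emph{Step 4: counting.} Complete $\tilde\gamma$ to a closed path $Z$ by adding a path in $O_-$, the arc $\tau$, and a path in $O_+$. The added pieces miss $S$, and $Z$ visits $P$ only along $\tau$. Hence $E\subset X\subset\real^3\setminus Z$, and Lemma~\ref{le:knot} gives $m\ge k$.
\end{proof}

\subsection{Harmonic functions near a layer}

Let $u$ be bounded and harmonic on $M$, and let $U$ be a layer at level $c$. Set $v=u-c$ on $U$ and $v=0$ on $Q\setminus U$. Near each point of $\partial U\cap\intr Q$ we have $v=(u-c)^+$. Hence $v$ is continuous, non-negative and subharmonic on all of $\intr Q$, including the part outside $M$, with
\begin{align}\label{eq:riesz}
\Delta v=|\nabla u|\,dS\big|_{\partial U}.
\end{align}
We call the window \emph{flat} on $B(z,10r)$ if, after a similarity taking this ball to $B_{10}$,
\begin{align}\label{eq:flat}
B_{10}\subset Q,\qquad B_{10}\cap\{\pm x_3>2\}\ \subset\ B_{10}\cap T_\pm\ \subset\ \{\pm x_3>\tfrac12\}.
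\end{align}
This condition puts no smoothness requirement on $\partial M$.

\begin{lemma}\longthmtitle{One layer controls the wall}\label{le:glue}
Assume~\eqref{eq:flat}, and let $\varepsilon=\sup_{B_6}v$ and $\Lambda=\|u-c\|_{L^2(M\cap B_{10})}$. Then
\begin{align*}
\sup_{B_{1/4}}|u-c|\le C\varepsilon^\theta\Lambda^{1-\theta}.
\end{align*}
\end{lemma}
\begin{proof}
The mean value inequality gives $\varepsilon\le\sup_{B_8}v\le C\Lambda$. Testing~\eqref{eq:riesz} against a cutoff function supported in $B_6$, we get
\begin{align}\label{eq:flux}
\int_{\Sigma\cap B_5}|\nabla u|\,dS\le C\varepsilon .
\end{align}
The set $H=B_5\cap\{x_3>-\frac12\}$ misses $T_-$, so $H\cap(\Omega_-\cup\Sigma)\subset M$. Define $w=(u-c)1_{\Omega_-}$ on $H$. This function is continuous, is harmonic off $\Sigma$, and vanishes where $x_3>2$. Its Laplacian in $H$ is the measure $\pm|\nabla u|\,dS$ on $\Sigma\cap H$.

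Let $\Gamma$ be the Newtonian potential with the same Laplacian. Since $|x|^{-1}$ is locally square integrable in $\real^3$, inequality~\eqref{eq:flux} gives $\|\Gamma\|_{L^2(B_5)}\le C\varepsilon$. Now $w-\Gamma$ is harmonic in $H$. Its $L^2$ norm is at most $C\Lambda$ on $H$ and at most $C\varepsilon$ on $H\cap\{x_3>2\}$. By Lemma~\ref{le:small},
\begin{align*}
\|(u-c)1_{\Omega_-}\|_{L^2(B_{1/3})}\le C\varepsilon^\theta\Lambda^{1-\theta}+C\varepsilon\le C\varepsilon^\theta\Lambda^{1-\theta}.
\end{align*}
Reversing $x_3$ gives the same bound with $\Omega_+$. We add the two bounds and apply the mean value property to $u-c$ in $B_{1/3}\subset M$.
\end{proof}

\begin{proposition}\longthmtitle{Many trefoils flatten a pseudo-coordinate}\label{pr:flat}
Let $Q$ be a $k$-knotted window satisfying~\eqref{eq:flat}. For every harmonic pseudo-coordinate $u$ and every $b\in\real$,
\begin{align*}
\sup_{B_{1/8}}|\nabla u|\le Ce^{-\alpha\sqrt k}\,\|u-b\|_{L^2(M\cap B_{10})}.
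\end{align*}
\end{proposition}
\begin{proof}
For bounded $k$ this is the interior gradient estimate, so let $k$ be large. By Proposition~\ref{pr:layers}, some layer has $|U\cap B_8|\le|B_8|/k$. We apply the argument of the growth lemma to its function $v$.

Let $J=\lfloor\sqrt{k/2048}\rfloor$, and divide $B_8\setminus B_6$ into $J$ concentric shells of thickness $2/J$. At least half of them meet $U$ in measure at most $2|B_8|/(kJ)$. For $x$ on the middle sphere of such a shell, $U$ fills a fraction at most $1024J^2/k\le\frac12$ of $B(x,1/J)$. So $v(x)$ is at most half the supremum of $v$ over the shell. By the maximum principle, the supremum of $v$ over $B_r$ drops by at least a factor of two as $r$ decreases across the shell. Therefore $\varepsilon\le2^{-J/2}\sup_{B_8}v\le C2^{-J/2}\Lambda$, and Lemma~\ref{le:glue} yields
\begin{align}\label{eq:uc}
\sup_{B_{1/4}}|u-c|\le Ce^{-\alpha\sqrt k}\Lambda .
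\end{align}
Write $\Lambda_b=\|u-b\|_{L^2(M\cap B_{10})}$. Then
\begin{align*}
\Lambda\le\Lambda_b+C|b-u(0)|+C|u(0)-c|\le C\Lambda_b+Ce^{-\alpha\sqrt k}\Lambda ,
\end{align*}
so $\Lambda\le C\Lambda_b$ for large $k$. The claim follows from~\eqref{eq:uc} and the interior gradient estimate.
\end{proof}

\section{Pseudo-localization on smooth domains}\label{sec:smooth}

In this section, we apply the preceding analysis to a hollow swarm with a single trefoil.

\subsection{Construction and analysis}

Fix a small closed cap $D\subset\sph$ with center $p$. Obtain a line $\ell$ from $\{p\}\times\real$ by tying a trefoil inside $\intr D\times(-\frac14,\frac14)$, and let $\Phi$ be given by Lemma~\ref{le:bulb}. Choose closed caps $D_1\subset\intr D_2$ centered at $p$, so small that $\Phi(D_2\times\real)\subset\intr D\times\real$. Let $W_0$ be the cylinder $(\sph\setminus D_1)\times(-1,1)$, with its two edges rounded symmetrically inside $\intr D_2\times\{|t|>\frac34\}$. For $0<h<\frac14$, set
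\begin{align*}
W=\Phi(W_0),\qquad\Pi_h(\omega,t)=(1+ht)\,\omega,\qquad M_h=\Pi_h(W).
\end{align*}
The domain $M_h$ has smooth boundary. Outside the cone over $D$, it coincides with the shell $1-h<|x|<1+h$.

\begin{theorem}\longthmtitle{Exponential collapse}\label{thm:smooth}
Let $S\subset(\sph\setminus D)\times(-1,1)$ be compact. There are $C,\alpha>0$, depending on $W$ and $S$ but not on $h$, such that:
\begin{enumerate}
\item[(a)] some diffeomorphism $\Theta_h:\bar M_h\to\bar B_1$ satisfies $|\nabla\Theta_h|\le C/h$ and
\begin{align*}
|\Theta_h(x)-\Theta_h(y)|\ge|x-y|/C\quad\text{for all }x,y\in\bar M_h;
\end{align*}
\item[(b)] every harmonic pseudo-coordinate $u$ on $M_h$ satisfies
\begin{align*}
\osc_{\Pi_h(S)}u\le Ce^{-\alpha/h}\osc_{M_h}u .
\end{align*}
\end{enumerate}
Moreover, $D$ and $S$ can be chosen so that $|\Pi_h(S)|\ge0.99\,|M_h|$ for all $h$.
\end{theorem}
\begin{proof}
For (a), fix a diffeomorphism $\Theta:\bar W\to\bar B_1$ and let $\Theta_h=\Theta\circ\Pi_h^{-1}$. The derivative of $\Pi_h^{-1}$ is at most $C/h$. The derivative of $\Theta_h^{-1}$ is bounded uniformly in $h$ on the convex set $\bar B_1$, which gives the second inequality. The last claim of the theorem holds for $D$ small and $S$ large, since the Jacobian $h(1+ht)^2$ of $\Pi_h$ is comparable to $h$.

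For (b), we may assume that $h$ is small, $\inf u=0$ and $\sup u=1$. Let $S'$ be the projection of $S$ to $\sph$, and choose an open cap $D'\supset D$ whose closure misses $S'$. Then
\begin{align*}
Q=\{r\omega\,|\,\tfrac12\le r\le\tfrac32,\ \omega\in\sph\setminus D'\}
\end{align*}
is a $1$-knotted window. Indeed, $T_\pm=Q\cap\{\pm(|x|-1)\ge h\}$, the arc $\tau$ follows $\Pi_h(\ell)$ through the tunnel, and we take
\begin{align*}
P=\Pi_h\big(D\times[-\tfrac12,\tfrac12]\big),\qquad E=P\setminus\Pi_h\Phi\big(\intr D_2\times[-\tfrac12,\tfrac12]\big).
\end{align*}
By Proposition~\ref{pr:layers}, $u$ has a layer at some level $c\in[0,1]$. Its function $v\le1$ vanishes outside the shell, and the shell fills at most half of any ball of radius $10h$. By the mean value inequality and induction on $j$, we get $v(x)\le2^{-j}$ whenever $\dist(x,\partial Q)>10hj$.

The points $\omega\in S'$ are at a distance from $\partial Q$ that is bounded below independently of $h$. So $v\le Ce^{-\alpha/h}$ on $B(\omega,6h)$, and $Q$ is flat on $B(\omega,10h)$. After rescaling by $1/h$ we have $\Lambda\le C$, and Lemma~\ref{le:glue} gives $|u-c|\le Ce^{-\alpha/h}$ on $B(\omega,h/4)$. Choose $t_0<1$ with $|t|\le t_0$ on $S$. Since $B(\omega,h)\subset M_h$, Lemma~\ref{le:small} extends the bound to the closure of $B(\omega,t_0h)$. These closed balls cover $\Pi_h(S)$, and $c$ is the same for all of them.
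\end{proof}

Suppose now that the swarm is made thinner while its boundary agents keep their labels. In the plane, no deformation through Jordan domains can destroy injectivity. Here every labeling eventually fails.

\begin{corollary}\longthmtitle{Every fixed labeling folds}
Let $N$ be bounded, open and convex, and let $\xi:\partial W\to\partial N$ be a homeomorphism. There is $h_0>0$, depending on $\xi$, such that for $h<h_0$ the harmonic extension $\Psi$ of $\xi\circ\Pi_h^{-1}$ is not injective on $M_h$.
\end{corollary}
\begin{proof}
Normalize $N$ to have diameter one. For $\omega\notin D$, let $y=(1+2h)\omega$ and $\beta(x)=1-h/|x-y|$. On $\bar M_h$, the function $\beta$ is harmonic and non-negative, and it is at least $\frac12$ outside $B(y,2h)$. The boundary points in that ball lie on the outer sphere, and their labels tend to $\xi(\omega,1)$ as $h\to0$. The maximum principle gives $|\Psi-\xi(\omega,1)|\le2\beta+o(1)$. At the point $\Pi_h(\omega,1-\epsilon)$ we have $\beta\le\epsilon$.

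Take distinct $\omega,\omega'\notin D$ and $0<4\epsilon<|\xi(\omega,1)-\xi(\omega',1)|$. If $\Psi$ is injective, we apply Lemma~\ref{le:label} and Theorem~\ref{thm:smooth} with $S=\{\omega,\omega'\}\times\{1-\epsilon\}$. They give $|\xi(\omega,1)-\xi(\omega',1)|\le4\epsilon+o(1)$, which is false for small $h$.
\end{proof}

\subsection{Interpretation for density control}

Let $N=B_1$, and let the labeling depend on $h$ in any way. By Theorem~\ref{thm:smooth}, the steady state of~\eqref{eq:heat} either gives two positions the same coordinates, or places $99\%$ of the volume in a set of diameter $Ce^{-\alpha/h}$. In the second case, an exponentially small error in the coordinates is enough to confuse all of these agents. The robustness estimate of~\cite{KM} is proportional to the Lipschitz constant of the broadcast profile $p^*=\rho^*\circ\Psi_\xi^{-1}$, where $\rho^*$ is the target density. Here that constant is at least $C^{-1}e^{\alpha/h}\osc_{\Pi_h(S)}\rho^*$.

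This loss comes from combining harmonicity, the knot and a convex reference domain. Part (a) shows that it disappears without harmonicity. If the tunnel is straight, the level sets of $1/|x|$ are spherical caps, and mapping each onto the unit disk shows that $1/|x|$ is a harmonic pseudo-coordinate that does not collapse. If the reference domain may be non-convex and the boundary agents know their true positions, then~\eqref{eq:heat} recovers the identity map.

\section{Pseudo-localization on a quasiball}\label{sec:quasi}

In this section, we repeat a knotted wall at all scales to rule out harmonic pseudo-coordinates altogether.

\subsection{Construction of the domain}

Let $a=10^{-3}$ and $\nu=\nu_0k$, where $\nu_0\ge10^4$ is a sufficiently large fixed multiple of $1000$. Near the square $F=[0,1]^2\times\{0\}$, consider the boxes
\begin{align*}
\mathcal C&=a\big([650,690]\times[550,590]\times[-22,-2]\big),\\
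P&=a\big([700,720]\times[560,580]\times[-22,-2]\big),\\
Q&=a\big([659,681]\times[559,581]\times[-12,10]\big).
\end{align*}
The box $\mathcal C$ is the cavity. The box $Q$ is centered at $z=a(670,570,-1)$, in the middle of the wall between $\mathcal C$ and $F$.

We join $\mathcal C$ to $F$ by a tunnel, which is a chain of cubes of the grid $\nu^{-1}\mathbb Z^3$. Its axis is a polygonal arc that leaves the face $x_1=690a$ of $\mathcal C$, runs straight into $P$, and ties $k$ trefoils there. It then leaves $P$ through the opposite face and turns up to $F$ near $x_1=730a$. We require its segments to have length at least $10/\nu$, and non-adjacent segments to be at least $10/\nu$ apart. It also stays $10/\nu$ away from $\partial P$, except on the two segments that cross $\partial P$. A row of $k$ copies of a fixed lattice trefoil has length $\mathcal O(k/\nu)$ and width $\mathcal O(1/\nu)$, so this is possible for an absolute constant $\nu_0$.

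Call the union of the cavity and the tunnel a \emph{flask}. It is a cell that meets $F$ in one small square. It lies in $\{\frac12<x_2<x_1<\frac34\}$ at depth at most $\frac1{40}$, so its eight images under the symmetries of $F$ are disjoint. Digging out these eight flasks turns $F$ into a disk $\mathcal G$. Three, four or five squares meet at each interior vertex, and $\mathcal G$ satisfies the hypotheses of Lemma~\ref{le:snow}. Each cavity has area $0.0064$ and each tunnel has $\mathcal O(\nu)$ squares. Hence $\mathcal G$ has at most $2\nu^2$ squares when $\nu_0$ is large.

Let $K_0=[0,1]^3$ and $s_n=\nu^{-n}$. Each $K_n$ will be a union of closed grid cubes of side $s_n$, called its \emph{cubes}, and its boundary will consist of squares of side $s_n$, called its \emph{faces}. We obtain $K_{n+1}$ by digging the eight flasks, scaled by $s_n$, under every face of $K_n$, and taking the closure. Finally,
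\begin{align}\label{eq:M}
M=\intr\bigcap_{n\ge0}K_n .
\end{align}
Both $K_n\setminus K_{n+1}$ and $\partial K_{n+1}$ lie within $s_n/40$ of $\partial K_n$. Summing over the later steps, we get
\begin{align}\label{eq:depth}
\{x\in K_n\,|\,\dist(x,\partial K_n)>s_n/20\}\subset M .
\end{align}

\begin{lemma}\longthmtitle{Geometry of the domain}\label{le:geom}
The domain $M$ is a quasiball and is regular for the Dirichlet problem. For every face of every $K_n$, the corresponding copy of $Q$ is a $k$-knotted window for $M$, and it is flat on the ball of radius $10as_n$ about its center.
\end{lemma}
\begin{proof}
Since the $K_n$ decrease, the Hausdorff limit of $\partial K_n$ is the boundary of $\bigcap K_n$. By Lemma~\ref{le:snow}, its complement has two components. These must be $M$ and $\real^3\setminus\bigcap K_n$, so $M$ is a quasiball. By~\eqref{eq:depth}, every point of $\partial M$ is within $s_n/20$ of a face of $K_n$, for every $n$. A cube of side $s_n$ on the outer side of that face misses $M$. Thus the complement of $M$ has positive lower density at each boundary point, which implies regularity.

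For a face $F'$, let $R(F')$ be the closure of the union of $F'$ with all flasks dug under $F'$ and under its descendants. This set is connected. It lies in the pyramid with base $F'$ whose tip is the center of the cube under $F'$. Indeed, this pyramid contains the eight flasks and the pyramids of all children of $F'$, so the claim follows by induction. In particular, $R(F')$ meets the boundary of that cube only in $F'$.

Now fix a face of $K_n$ and its copy of $Q$. The complement of $M$ is the union of $\real^3\setminus\intr K_{n+1}$ and the sets $R(F')$, over the faces $F'$ of $K_{n+1}$. The set $Q\setminus\intr K_{n+1}$ consists of two boxes, one above the wall and one below it. Since $Q$ is a union of grid cubes of side $s_{n+1}$, each $R(F')$ either adds nothing to these boxes inside $Q$, or lies in $Q$ and is attached to one of them. In the latter case it enters the wall by at most $s_{n+1}\le as_n/10$. This proves (W1) and~\eqref{eq:flat}.

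For (W2), let $\tau$ pass through the outer cube, along the axis of the tunnel, and into the cavity. For (W3), let $E$ be the copy of $P$ minus the open neighborhood of the axis of radius $\frac32s_{n+1}$ in the maximum norm. Its points lie in $K_{n+1}$ at distance at least $s_{n+1}$ from $\partial K_{n+1}$, so $E\subset M$ by~\eqref{eq:depth}.
\end{proof}

\subsection{Analysis across scales}

We measure the gradient on the compact sets
\begin{align*}
I_n=\{x\,|\,x+[-s_n/4,s_n/4]^3\subset K_n\}.
\end{align*}
By~\eqref{eq:depth} they lie in $M$, and their union is $M$. They have the following properties.
\begin{enumerate}
\item[(I1)] A point of $K_n$ at distance at least $s_n/2$ from $\partial K_n$ lies in $I_n$. Consequently, the $s_n/8$-neighborhood of $I_n$ lies in $I_{n+1}$.
\item[(I2)] If $x\in I_n$ lies in a grid cube $q$ of side $s_n$, then $q\subset K_n$, and the segment from $x$ to the center $z_q$ of $q$ lies in $I_n$.
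\item[(I3)] The segment between the centers of two cubes of $K_n$ that share a square lies in $I_n$.
\end{enumerate}
To see (I2), note that the family of grid cubes meeting the interior of $x+[-s_n/4,s_n/4]^3$ can only shrink as $x$ moves toward $z_q$. For a bounded harmonic function $u$ on $M$, define
\begin{align*}
A=\sup_{n\ge0}\ s_n\max_{I_n}|\nabla u| .
\end{align*}
By (I1) and the interior gradient estimate, $A\le C\sup|u|<\infty$. The next lemma controls $u$ up to the boundary in terms of $A$, at a cost that is only polynomial in $k$.

\begin{lemma}\longthmtitle{Local $L^2$ bound}\label{le:L2}
For every cube $q$ of $K_n$,
\begin{align*}
\|u-u(z_q)\|_{L^2(q\cap M)}\le C\nu^3A\,s_n^{3/2}.
\end{align*}
\end{lemma}
\begin{proof}
Let $q''$ be a cube of $K_{j+1}$ inside a cube $q'$ of $K_j$. The flasks in $q'$ are disjoint cells, each meeting $\partial q'$ in a disk, so they do not disconnect $\intr q'$. Hence any two cubes of $K_{j+1}$ in $q'$ are linked by a chain of such cubes, with consecutive ones sharing a square. By (I1)--(I3), we can join $z_{q'}$ to $z_{q''}$ in $I_{j+1}$ by at most $\nu^3$ segments of length at most $s_{j+1}$. Thus $|u(z_{q'})-u(z_{q''})|\le\nu^3A$. Following nested cubes and using (I2) once more, we obtain
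\begin{align*}
|u(x)-u(z_q)|\le(j-n+1)\,\nu^3A\qquad\text{for }x\in q\cap I_j,\ j\ge n .
\end{align*}
Each point of $(q\cap M)\setminus I_j$ is within $s_j$ of a face of $K_j$. These faces descend from a bounded number of faces of $K_n$, so there are at most $C(2\nu^2)^{j-n}$ of them. It follows that $|(q\cap M)\setminus I_j|\le C(2/\nu)^{j-n}s_n^3$, and
\begin{align*}
\int_{q\cap M}|u-u(z_q)|^2\le\nu^6A^2s_n^3\Big(1+C\sum_{i\ge0}(i+2)^2(2/\nu)^i\Big)\le C\nu^6A^2s_n^3 .
\end{align*}
\end{proof}

\begin{theorem}\longthmtitle{A quasiball without harmonic pseudo-coordinates}\label{thm:quasi}
For all sufficiently large $k$, the quasiball $M$ in~\eqref{eq:M} has no harmonic pseudo-coordinate. In particular, no homeomorphism from $M$ onto a bounded convex domain has a harmonic component. Every labeling $\xi$ of $\partial M$ has a harmonic extension $\Psi_\xi$, and none of these extensions is injective on $M$.
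\end{theorem}
\begin{proof}
Suppose that $u$ is a harmonic pseudo-coordinate, and fix $n$. Since $|\nabla u|$ is subharmonic, its maximum on $I_n$ is attained at some $x\in\partial I_n$.

We first join $x$ to a window. The grid cubes of side $s_n$ that meet $x+[-s_n/4,s_n/4]^3$ form a block of size at most $2\times2\times2$. One of them is not a cube of $K_n$, since otherwise $x$ would be interior to $I_n$. Walk toward it through shared squares, starting from a cube that contains $x$. After at most two steps we reach a cube $q$ of $K_n$ that has a face $F$ on $\partial K_n$. By (I2) and (I3), a polygonal path in $I_n$ joins $x$ to $z_q$. Continue it from $z_q$ toward the center of $F$ until it is at depth $as_n$, and then parallel to $F$ to the center $z$ of the window of $F$. The last two segments lie in $K_{n+1}$ at distance at least $as_n$ from $\partial K_{n+1}$. The whole path has length at most $4s_n$, and by (I1) its $as_n/2$-neighborhood lies in $I_{n+1}$. On this neighborhood,
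\begin{align}\label{eq:apriori}
s_n|\nabla u|\le\nu A\le\nu^3A .
\end{align}

Next we use the window. We have $M\cap B(z,10as_n)\subset q$. By Lemma~\ref{le:geom}, Proposition~\ref{pr:flat} applies after rescaling. With $b=u(z_q)$ and Lemma~\ref{le:L2}, it gives
\begin{align}\label{eq:seed}
s_n|\nabla u|\le Ce^{-\alpha\sqrt k}\nu^3A\quad\text{on }B(z,r),\qquad r=as_n/8 .
\end{align}

We now carry~\eqref{eq:seed} back along the path in steps of length at most $r$. At each step we apply Lemma~\ref{le:small} to the components of $\nabla u$ on concentric balls of radii $r$, $2r$ and $4r$, using~\eqref{eq:apriori} on the largest. There are at most $32/a$ steps. Hence $s_n|\nabla u(x)|\le Ce^{-\alpha\sqrt k}\nu^3A$, with new constants that depend on neither $k$ nor $n$. Taking the supremum over $n$, we conclude that
\begin{align*}
A\le C(\nu_0k)^3e^{-\alpha\sqrt k}A .
\end{align*}
For large $k$ the factor on the right is less than $\frac12$. Since $A$ is finite, $A=0$ and $u$ is constant. This is impossible for a component of a chart. The statement about labelings follows from Lemmas~\ref{le:geom} and~\ref{le:label}.
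\end{proof}

\section{Conclusions}\label{sec:concl}

We have examined whether the planar pseudo-localization method of~\cite{KM} can be carried to continuum swarms in space by a suitable choice of boundary labels and convex reference domain. For general quasiballs it cannot, even if only one coordinate is computed by the heat flow. On thin smooth shells with a knotted tunnel, it either fails or has exponentially poor resolution. We have not shown that these shells admit any harmonic chart, so the rate $e^{-\alpha/h}$ is not claimed to be sharp. The main remaining question is whether some smooth ball in $\real^3$ admits no harmonic homeomorphism onto the unit ball. It would also be useful to obtain the corresponding bounds for finitely many agents on a communication graph.

\end{document}
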